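# A sharp lower bound for nonnegative local smoothers of circular conditional densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double-kernel estimators of the density of one angle given another converge at the rate $n^{-2/3}$, but their two leading bias terms can cancel. We determine the limits of this gain among estimators that are linear in the response distribution and have local, centred and asymptotically nonnegative weights, of any shape and varying from point to point. For a twice continuously differentiable conditional density and a continuous positive design density, we find the smallest limit of $n^{2/3}$ times the mean integrated squared error. A data-driven estimator attains it when the second derivatives are Hölder continuous. The limit is zero exactly for *helical* densities, which depend on a single integer combination of the two angles. For densities bounded away from zero and with bounded Hessian, it is at least a constant times the squared uniform distance from the helical family, and the exponent two is sharp. The main tool is a new inequality of Alexandrov type for doubly periodic functions. An example shows that the dichotomy fails for a linear conditioning variable.

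**Keywords:** Alexandrov inequality; circular data; conditional densities; Hessian determinant; lower bounds; variable kernels.

**AMS Subject Classification:** 62G07; 62G20; 35J96

## 1. Introduction

A pair of angles, such as the wind directions at two successive hours, is a point on the torus $\mathbb T^2$, where $\mathbb T$ is the interval $[-\pi,\pi)$ with its ends identified. The density of one angle $\Theta$ given the other, $\Phi$, is therefore a doubly periodic function. Periodicity has no effect on pointwise rates of convergence. We shall see that it restricts which global rates are possible.

Local constant and local linear estimators of this density were introduced by Di Marzio, Fensore, Panzera and Taylor [1], following the euclidean proposal of [2]. They obtain the rate $n^{-2/3}$ and give pointwise optimal smoothing parameters. The formula in their Corollary 3.2, however, returns zero whenever the two bias coefficients have opposite signs. At such points the leading bias can be cancelled. They also mention that the product kernel could be replaced by a general bivariate one, which offers more ways to cancel it. One may then ask for which conditional densities these devices improve the rate over the whole torus.

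The pointwise mechanism is known from euclidean density estimation. For a fixed kernel, [3] optimize the asymptotic mean squared error over bandwidth matrices, and find that only points with a definite Hessian contribute at the leading order. The optimal kernel profile goes back to [4]; see also [5]. Estimators with genuinely signed weights can exploit additional smoothness, as in [6], and are not considered here.

On the geometric side, the cylinder theorem of [7] implies that a function on the plane with everywhere singular Hessian is affine along a family of parallel lines. Alexandrov's inequality, extended by [8] and recently revisited by [9], bounds the oscillation of a function through its Hessian determinant. These inequalities need compact support or a boundary term. On the torus they fail, as $\cos\theta$ shows.

The present paper proves a periodic replacement: the Hessian determinant controls the oscillation along all closed geodesics of a suitably chosen direction, with an absolute constant. To our knowledge this inequality is new. We combine it with a lower bound on the actual risk of nonnegative local smoothers, whose constant is attained. It follows that, among twice continuously differentiable conditional densities, these smoothers can beat $n^{-2/3}$ only at those of the form $p(a\theta-b\phi)$ with $a,b$ integers. The inequality also quantifies the cost of departing from that form.

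Section 2 describes the estimators, Section 3 states the results, and Section 4 gives examples. All proofs are in the Appendix.

## 2. Positive smoothers of circular conditional densities

Let $(\Phi_1,\Theta_1),\ldots,(\Phi_n,\Theta_n)$ be a random sample. Write $z=(\theta,\phi)$, $f(z):=f_{\Theta|\Phi}(\theta\mid\phi)$ and $g:=f_\Phi$. Differences of angles are taken in $[-\pi,\pi)$, and $u_i:=\Phi_i-\phi$. We consider estimators
$$
\hat f(z)=\sum_{i>m}W_i(\Theta_i-\theta), \tag{1}
$$
where $m=m_n\ge0$ is nonrandom. The bounded functions $W_i$ may depend measurably on $n$, on $z$, on the unknown $f$ and $g$, and on
$$
\mathcal F_n:=\sigma(\Phi_1,\ldots,\Phi_n,\Theta_1,\ldots,\Theta_m).
$$
So the weights can be tuned by an oracle or by a pilot sample, but not by the responses to which they are applied. For a function $\psi$ of $y\in[-\pi,\pi)^2$, set
$$
W(\psi):=\sum_{i>m}\int_{-\pi}^{\pi}\psi(t,u_i)W_i(t)\,\mathrm dt .
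$$
Define $|W|(\psi)$ and $W^-(\psi)$ in the same way from $|W_i|$ and $\max(-W_i,0)$, and let $V:=|W|(|y|^2)$.

We call (1) a *positive smoother* if, for each $z$, $|W|(1)=O_p(1)$ and
$$
|W(1)-1|+|W(y)|+|W|(|y|^3)+W^-(|y|^2)=o_p(V+n^{-1/3}). \tag{2}
$$
The four terms require the weights to be asymptotically normalized, centred, local and nonnegative. No product structure, symmetry or fixed profile is imposed.

The local linear estimator of [1] has $m=0$ and $W_i=w_iK_\kappa$. Here $w_i$ are the weights of the intercept in a least squares fit on $\sin u_i$, weighted by $Q_\lambda(u_i)$.

**PROPOSITION 2.1** *Let $g$ be continuous and strictly positive. Let $K_\kappa$ and $Q_\lambda$ be von Mises kernels whose nonrandom concentrations may depend on $z$. If $\kappa\to\infty$, $\lambda\to\infty$ and $\lambda^{1/2}/n\to0$ at each $z$, then the local linear estimator is a positive smoother.*

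*Proof.* See Appendix. ∎

The local constant estimator need not be centred when $g$ is not uniform. It is discussed separately in Section 4.1.

We now construct a positive smoother that will prove optimal. For a positive definite $2\times2$ matrix $S$, take the Epanechnikov kernel
$$
G_S(y):=\frac{2}{\pi\sqrt{\det S}}\,(1-y^\top S^{-1}y)_+ .
$$
Its covariance is $S/6$, and $\int G_S^2=4/(3\pi\sqrt{\det S})$. Let $h:=n^{-1/6}$ and $m:=\lfloor n/\log n\rfloor$. Divide $\mathbb T$ into $J:=\lceil\sqrt n\rceil$ equal arcs $I_j$, and let $N_j$ count the indices $i>m$ with $\Phi_i\in I_j$. Omitting empty arcs, define
$$
\tilde f_S(z):=\sum_{j=1}^J\frac1{N_j}\sum_{i>m:\,\Phi_i\in I_j}\ \int_{I_j}G_{h^2S}(\Theta_i-\theta,u-\phi)\,\mathrm du . \tag{3}
$$
These are binned versions of the weights of [10]. With $H$ denoting the Hessian of $f$, the criterion for choosing $S$ is
$$
\rho_z(S):=\left\{\frac{\operatorname{tr}(H(z)S)}{12}\right\}^2+\frac{4f(z)}{3\pi g(\phi)\sqrt{\det S}} . \tag{4}
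$$

To estimate it, let $N_j'$ count the indices $i\le m$ with $\Phi_i\in I_j$. Fix a smooth radial probability density $k$ supported in the unit disc, and put $k_b:=b^{-2}k(\cdot/b)$. With $b:=n^{-1/20}$, the pilot estimators are
$$
\check f(z):=\sum_{j=1}^J\frac{|I_j|}{N_j'}\sum_{i\le m:\,\Phi_i\in I_j}k_b(\theta-\Theta_i,\phi-\Phi_i),\qquad
\check g(\phi):=\frac{N_j'}{m|I_j|}\quad(\phi\in I_j).
$$
Let $\mathcal S_L$ be the set of symmetric matrices with eigenvalues in $[1/L,L]$. Substitute $\check f$, its Hessian $\check H$ and $\check g$ in (4), and let $\hat S(z)$ be a measurable minimizer over $\mathcal S_{\log n}$. If some $N_j'$ is zero, take the identity matrix. The data-driven estimator is $\tilde f(z):=\tilde f_{\hat S(z)}(z)$.

## 3. Asymptotics

### 3.1. *Circular conditioning*

Write $\mathrm{MISE}[\hat f]:=\int_{\mathbb T^2}\mathrm E\{\hat f(z)-f(z)\}^2\,\mathrm dz$, and define
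$$
D(z):=\{\det H(z)\}_+,\qquad r(z):=\left\{\frac{f^2(z)D(z)}{3\pi^2g^2(\phi)}\right\}^{1/3},\qquad R(f,g):=\int_{\mathbb T^2}r(z)\,\mathrm dz .
$$
The best performance of positive smoothers is given by the following

**THEOREM 3.1** *Let $f\in C^2(\mathbb T^2)$, and let $g$ be continuous and strictly positive. Then*

*i) every positive smoother satisfies $\liminf_n n^{2/3}\,\mathrm E\{\hat f(z)-f(z)\}^2\ge r(z)$ at each $z$, and*
$$
\liminf_{n\to\infty}n^{2/3}\,\mathrm{MISE}[\hat f]\ge R(f,g);
$$

*ii) for a choice of $S$ depending on $n$, $z$, $f$ and $g$, estimator (3) is a positive smoother with $n^{2/3}\,\mathrm{MISE}\to R(f,g)$;*

*iii) if $H$ is Hölder continuous, of any order, the same is true of the data-driven estimator $\tilde f$.*

*Proof.* See Appendix. ∎

The value $r(z)$ is what the calculation of [3] suggests for the Epanechnikov kernel. Part *i)* shows that no other weights satisfying (2) do better. All limits are for fixed $f$ and $g$.

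It remains to understand how small $R(f,g)$ can be. Call $v\in\mathbb Z^2$ *primitive* if its entries are coprime. The lines in such a direction are closed geodesics of the torus. Our main result is

**THEOREM 3.2** *For every real function $f\in C^2(\mathbb T^2)$ there is a primitive vector $v$ such that*
$$
\sup_{z\in\mathbb T^2,\ t\in\mathbb R}|f(z+tv)-f(z)|\le50\pi\left\{\int_{\mathbb T^2}(\det H)_+\,\mathrm dz\right\}^{1/2}. \tag{5}
$$

*Proof.* See Appendix. ∎

When the right side is zero the conclusion is classical: $\det H$ has integral zero, so it vanishes identically and [7] applies. Inequality (5) is a stability version of that fact. Its constant, which we have not optimized, depends neither on the derivatives of $f$ nor on the length of $v$.

Call a conditional density *helical* if it equals $p(a\theta-b\phi)$, where $p$ is a continuous circular density and $a\ge1$, $b$ are integers. Independence is the case $b=0$. The case $a=1$ is the regression $\Theta=b\Phi+\varepsilon \pmod{2\pi}$ with independent error, which for $b=\pm1$ underlies the models of [11]. Let $\Delta(f)$ be the distance from $f$ to the helical family in the supremum norm.

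**COROLLARY 3.3** *Under the assumptions of Theorem 3.1,*

*i) some positive smoother has $\mathrm{MISE}=o(n^{-2/3})$ if and only if $f$ is helical;*

*ii) if $f\ge c_0>0$ and the operator norm of $H$ is at most $c_1$, every positive smoother satisfies*
$$
\liminf_{n\to\infty}n^{2/3}\,\mathrm{MISE}[\hat f]\ge R(f,g)\ge\left\{\frac{c_0^2}{3\pi^2c_1^4\max g^2}\right\}^{1/3}\frac{\Delta^2(f)}{(50\pi)^2};
$$

*iii) the exponent of $\Delta$ cannot be lowered: for any $g$, $c_0<1/(2\pi)$ and $c_1>0$, there are smooth conditional densities $f_\delta$ obeying these bounds with $0<\Delta(f_\delta)\to0$ and $R(f_\delta,g)=O(\Delta^2(f_\delta))$ as $\delta\to0$.*

*Proof.* See Appendix. ∎

In particular, at a helical density with Hölder continuous Hessian, $\tilde f$ beats the rate $n^{-2/3}$ without knowledge of $a$ and $b$.

### 3.2. *Linear conditioning*

In [1] the toroidal and cylindrical cases have parallel asymptotics. For the present question they differ. Let the conditioning variable $X$ have a continuous, strictly positive density on $[1,4]$, and let
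$$
f(\theta\mid x)=\frac{\sinh x}{2\pi(\cosh x-\cos\theta)}=\frac1{2\pi}\Big\{1+2\sum_{l\ge1}e^{-lx}\cos l\theta\Big\}. \tag{6}
$$
This is the wrapped Cauchy density with mean resultant length $e^{-x}$.

**PROPOSITION 3.4** *Density (6) is not constant along any direction. Consider estimator (3) with $m=0$, with $J$ equal subintervals of $[1,4]$ in place of the arcs, and with $h^2S$ replaced by $(\log n)^{-2}$ times the identity. On $\mathbb T\times[2,3]$ it is a positive smoother, and its MISE over that set is $O(n^{-1}\log^2n)$.*

*Proof.* See Appendix. ∎

## 4. Examples

### 4.1. *Product kernels*

This comparison concerns the asymptotic mean squared errors of [1]. For the local linear estimator with von Mises kernels, the leading terms are
$$
\left(\frac{f_{\theta\theta}}{2\kappa}+\frac{f_{\phi\phi}}{2\lambda}\right)^2+\frac{f\sqrt{\kappa\lambda}}{4\pi ng}.
$$
Their infimum over $(\kappa,\lambda)$ is
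$$
\frac34\left\{\frac{f^2\,(f_{\theta\theta}f_{\phi\phi})_+}{\pi^2g^2}\right\}^{1/3}n^{-2/3}.
$$
Since $D\le(f_{\theta\theta}f_{\phi\phi})_+$, the constant $r(z)$ is at most $4/3^{4/3}\approx0.92$ times this one.

For the local constant estimator, $f_{\phi\phi}$ is replaced by $f_{\phi\phi}+2g'f_\phi/g$. When $g\in C^1$, integration by parts and approximation in $C^2$ give
$$
\int f_{\theta\theta}f_{\phi\phi}=\int f_{\theta\phi}^2,\qquad
\int g^2f_{\theta\theta}\Big(f_{\phi\phi}+\frac{2g'f_\phi}{g}\Big)=\int g^2f_{\theta\phi}^2 .
$$
A conditional density with $f_{\theta\phi}\equiv0$ does not depend on $\phi$. So, for either estimator, the integrated constant is positive whenever $\Theta$ and $\Phi$ are dependent. General positive smoothers enlarge the exceptional family from independence to the helical densities, and no further.

For instance, a von Mises response with mean direction $\phi$ and fixed concentration has $R(f,g)=0$. The toroidal simulation model of [1] has $R(f,g)>0$: its unique mode varies within a half-circle, so it is not helical.

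### 4.2. *Two circular covariates*

Theorem 3.2 does not extend to $\mathbb T^3$. Take nonzero smooth periodic functions $\alpha,\beta$ with disjoint supports and absolute values below one, and let
$$
f(\theta\mid\phi_1,\phi_2)=(2\pi)^{-1}\{1+\alpha(\phi_1)\cos\theta+\beta(\phi_1)\cos(\theta-\phi_2)\}.
$$
Near each point, $f$ is constant along $(0,0,1)$ or along $(1,0,1)$, so its Hessian is everywhere singular. The first is the only invariant direction on $\{\alpha\neq0\}$, and it is not invariant on $\{\beta\ne0\}$. This is a periodic variant of the familiar non-cylindrical flat hypersurfaces; see [12].

## Appendix

**Proof of Proposition 2.1.** For $j\ge0$, the variable $n^{-1}\lambda^{j/2}\sum_iQ_\lambda(u_i)|u_i|^j$ has variance $O(\lambda^{1/2}/n)$. Its mean tends to $g(\phi)$ times the $j$th absolute moment of the standard normal law. In the same way, $s_j:=n^{-1}\lambda^{j/2}\sum_iQ_\lambda(u_i)\sin^ju_i$ tends in probability to $g(\phi),0,g(\phi)$ for $j=0,1,2$. The weights are
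$$
w_i=\frac{Q_\lambda(u_i)}{n}\,\frac{s_2-s_1\lambda^{1/2}\sin u_i}{s_0s_2-s_1^2}.
$$
Hence $\sum w_i=1$, $\sum w_i\sin u_i=0$, and
$$
\sum|w_i||u_i|^j=O_p(\lambda^{-j/2}),\qquad\sum w_i^-|u_i|^j=o_p(\lambda^{-j/2}),\qquad\lambda\sum|w_i|u_i^2=1+o_p(1).
$$
It follows that $W(1)=1$, $|W|(1)=O_p(1)$ and $V\ge(1+o_p(1))(\kappa^{-1}+\lambda^{-1})$. Moreover, $|W(y)|\le\sum|w_i||u_i|^3/6$ and $|W|(|y|^3)=O_p(\kappa^{-3/2}+\lambda^{-3/2})$, while $W^-(|y|^2)=o_p(\kappa^{-1}+\lambda^{-1})$. This proves (2).

**Proof of Theorem 3.1.** *Part i).* Fix $z$ with $r(z)>0$. Then $f(z)>0$ and $H(z)$ is definite. Choose $s=\pm1$ so that $q(y):=s\,y^\top H(z)y/2$ is positive definite. Put $M:=|W|(q)/h^2$, which is comparable to $V/h^2$. Let $B$ and $\sigma^2$ be the bias and variance of $\hat f(z)$ given $\mathcal F_n$, so that $B=W(f(z+\cdot))-f(z)$.

For each $\epsilon>0$, the second order Taylor remainder of $f$ at $z$ is at most $\epsilon|y|^2+C_\epsilon|y|^3$ in absolute value. Since $W(q)=|W|(q)-2W^-(q)$, condition (2) gives $sB/h^2=M+o_p(M+1)$. Therefore
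$$
M\le(1+o_p(1))|B|/h^2+o_p(1). \tag{7}
$$

To bound the variance, fix $c>0$ and let $\psi:=(c-q/h^2)_+$. Its support has diameter $O(h)$, so for large $n$ we may define
$$
\Xi:=\sum_{i>m}\frac{\psi(\Theta_i-\theta,u_i)}{f(\Theta_i,\Phi_i)},
$$
with terms outside the support equal to zero. The set $\{q\le t\}$ has area $2\pi t/\sqrt{D(z)}$, whence $\int\psi^2=2\pi c^3h^2/(3\sqrt{D(z)})$. Setting $A:=2\pi g(\phi)/\{3f(z)\sqrt{D(z)}\}$, we get
$$
\mathrm{Var}[\Xi\mid\mathcal F_n]\le\sum_{i=1}^n\int\frac{\psi^2(t,u_i)}{f(\theta+t,\Phi_i)}\,\mathrm dt=(1+o_p(1))\,nh^2Ac^3 . \tag{8}
$$
The last step is Chebyshev's inequality, since the sum has variance $O(nh^3)$.

Next, $\psi=c-\min(c,q/h^2)$ implies $W(\psi)\ge cW(1)-M$. Also $\int\psi(t,u_i)\,\mathrm dt=O(h)$ uniformly in $i$. Thus
$$
\mathrm{Cov}[\hat f(z),\Xi\mid\mathcal F_n]=W(\psi)+O(h)\,|W|(1)\ge c-(1+o_p(1))M-o_p(1).
$$
Combining this with (7), (8), $nh^2=h^{-4}$ and two uses of the Cauchy–Schwarz inequality,
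$$
c-o_p(1)\le(1+o_p(1))\,\frac{|B|+\sqrt{Ac^3}\,\sigma}{h^2}\le(1+o_p(1))\sqrt{1+Ac^3}\ \frac{\sqrt{B^2+\sigma^2}}{h^2}.
$$
For $Ac^3=2$ this reads
$$
n^{2/3}(B^2+\sigma^2)\ge\tfrac13(2/A)^{2/3}-o_p(1)=r(z)-o_p(1).
$$
The left side is nonnegative, so the lower limit of its expectation is at least $r(z)$. Fatou's lemma gives the integrated bound.

*Part ii).* First, $\inf_S\rho_z(S)=r(z)$. If $H$ is definite, then $|\operatorname{tr}(HS)|\ge2\sqrt{D\det S}$, with equality when $S$ is a multiple of $H^{-1}$. It remains to minimize $Dx^2/36+4f/(3\pi gx)$ over $x=\sqrt{\det S}$, and the infimum is $r(z)$. If $H$ is not definite, take a unit vector $e$ with $e^\top He=0$, and let $S=t^3ee^\top+t^{-1}I$. Then $\rho_z(S)\to0$ as $t\to\infty$.

Let $\mathcal A_n$ be the event that every $N_j$ and $N_j'$ lies within a factor $1\pm n^{-1/8}$ of its mean. The means are at least of order $\sqrt n/\log n$. By Chernoff's inequality, the complement of $\mathcal A_n$ has probability smaller than any power of $n^{-1}$. For $S\in\mathcal S_L$ with $1\le L\le\log n$, estimator (3) is bounded by $4L/h^2$. The complement therefore contributes negligibly to the risk.

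On $\mathcal A_n$, for large $n$, $W$ is a probability measure. It is obtained from $G_{h^2S}(y)\,\mathrm dy$ by moving each point by at most $2\pi/J$. Its support shrinks to the origin and $|W(y)|\le2\pi/J$, so (2) holds. With $\varpi$ the modulus of continuity of $H$, we also have
$$
B=h^2\operatorname{tr}(HS)/12+O\{h^2L\varpi(h\sqrt L)\}+O(n^{-1/2}).
$$
The Cauchy–Schwarz inequality on each arc gives
$$
\sigma^2\le\{f(z)+O(h\sqrt L)\}\sum_j\frac{|I_j|}{N_j}\int_{I_j}\!\int G_{h^2S}^2(t,u-\phi)\,\mathrm dt\,\mathrm du .
$$
On the arcs that contribute, $N_j/|I_j|=(1+o(1))ng(\phi)$. So, provided $L\varpi(h\sqrt L)\to0$,
$$
n^{2/3}(B^2+\sigma^2)\le(1+o(1))\rho_z(S)+o(1) \tag{9}
$$
on $\mathcal A_n$, uniformly in $z$ and $S\in\mathcal S_L$.

Let $L\to\infty$ slowly enough, and let $S$ minimize $\rho_z$ over $\mathcal S_L$. The minimum tends to $r(z)$ and is bounded by $\rho_z(I)$. Dominated convergence and part *i)* give the result.

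*Part iii).* For Hölder continuous $H$, (9) holds with $L=\log n$. It applies to $\hat S(z)$, which is $\mathcal F_n$-measurable.

Let $\partial$ be a partial derivative of order at most two. Given a design in $\mathcal A_n$, $\partial\check f(z)$ has mean $(k_b*\partial f)(z)+O(b^{-5}/J)$ and variance $O(b^{-8}/m)$. Moreover, $k_b*\partial f-\partial f$ is bounded by a constant times a positive power of $b$. By Chebyshev's inequality,
$$
|\check f(z)-f(z)|+\|\check H(z)-H(z)\|\le(\log n)^{-2}
$$
except with probability $O(n^{-\eta})$ for some $\eta>0$, uniformly in $z$. Since $\rho_z=O(\log^2n)$ on $\mathcal S_{\log n}$, this exception contributes $o(1)$ to the expectation of (9).

On $\mathcal A_n$ we also have $\check g/g\to1$ uniformly. So, outside the exception, each of the true and estimated criteria is at most $1+o(1)$ times the other plus $o(1)$, uniformly on $\mathcal S_{\log n}$. Hence
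$$
\rho_z(\hat S(z))\le(1+o(1))\min_{\mathcal S_{\log n}}\rho_z+o(1),
$$
and we conclude as in part *ii)*.

**Proof of Theorem 3.2.** Put $F(x):=f(2\pi x)$, a $\mathbb Z^2$-periodic function on the plane, and
$$
\mu:=\int_{[0,1]^2}(\det\nabla^2F)_+=4\pi^2\int_{\mathbb T^2}D .
$$
For primitive $v$, let $\omega^+(v)$ and $\omega^-(v)$ be the largest and smallest oscillation of $F$ on a line of direction $v$. We must find $v$ with $\omega^+(v)\le25\sqrt\mu$. Step 1 shows that parallel lines have nearly the same oscillation. Steps 2–4 find a direction in which one line has markedly less oscillation than the worst, unless both are $O(\sqrt\mu)$.

*Step 1: for every primitive $v$,*
$$
\omega^+(v)\le\omega^-(v)+\sqrt\mu . \tag{10}
$$
We tilt $F$ and average over the slope, a device also used in [8, 9]. A change of variables in $SL_2(\mathbb Z)$ preserves $\mu$, so assume $v=(1,0)$. Let $\omega(y)$ be the oscillation of $F(\cdot,y)$. For $s>0$ define
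$$
\beta_s(y):=\max_{x_1\le x_2}\{F(x_2,y)-F(x_1,y)-s(x_2-x_1)\}.
$$
By periodicity, the maximum is attained with $x_2-x_1<1$, and $\omega-s\le\beta_s\le\omega$. The function $\beta_s$ is nonnegative and $1$-periodic, and $\beta_s(y)+\|F_{yy}\|_\infty y^2$ is convex. Its distributional second derivative is thus a measure with nonnegative singular part. The density $\beta_s''$ of the remaining part is given, almost everywhere, by a second order Taylor expansion of $\beta_s$.

Let
$$
T(s,y):=\sum_x\frac{(\det\nabla^2F)_+}{|F_{xx}|}(x,y),
$$
where the sum is over $x\in[0,1)$ with $F_x(x,y)=s$ and $F_{xx}(x,y)\ne0$. Suppose that $s$ is a regular value of $F_x(\cdot,y)$, and that $\beta_s$ has a second order expansion at $y$. We claim that
$$
\beta_s''(y)\ge-T(s,y).
$$
If $\beta_s(y)=0$, then $y$ is a minimum point and the claim is clear. Otherwise a maximizing pair has $x_1<x_2<x_1+1$, with $F_x=s$ at both points and $F_{xx}(x_2,y)<0<F_{xx}(x_1,y)$. By the implicit function theorem, both solutions of $F_x=s$ continue as $C^1$ functions of $y$.

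Along these branches, the expression in braces is a function $\zeta\le\beta_s$, with equality at $y$. Its derivative is $F_y(x_2,\cdot)-F_y(x_1,\cdot)$. Using $x_j'=-F_{xy}/F_{xx}$,
$$
\beta_s''(y)\ge\zeta''(y)=-\sum_{j=1}^2\frac{\det\nabla^2F}{|F_{xx}|}(x_j,y)\ge-T(s,y),
$$
as claimed.

The substitution $s=F_x(x,y)$ gives $\int_0^1\int T(s,y)\,\mathrm ds\,\mathrm dy\le\mu$. By Sard's theorem in one variable and Fubini's theorem, almost every $s$ is a regular value for almost every $y$. Given $s_0>0$, we can therefore choose such an $s\in(0,s_0)$ with $\int_0^1T(s,y)\,\mathrm dy\le\mu/s_0$.

For this $s$, the total decrease of $\beta_s'$ over a period is at most $\mu/s_0$. So $\beta_s'$ takes values in some interval $[-a_1,a_2]$ with $a_1,a_2\ge0$ and $a_1+a_2\le\mu/s_0$. Suppose $\beta_s$ rises from its minimum to its maximum over a length $l$, and returns over the length $1-l$. Its oscillation is then at most
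$$
\min\{a_2l,a_1(1-l)\}\le l(1-l)(a_1+a_2)\le\mu/(4s_0).
$$
Thus $\omega^+-\omega^-\le s_0+\mu/(4s_0)$. Taking the infimum over $s_0$ proves (10).

*Step 2: Alexandrov's estimate.* Call two distinct points *congruent* if their difference lies in $2\mathbb Z^2$. Call a compact convex set $\Gamma$ *small* if its interior contains no congruent pair. That interior then embeds in $\mathbb R^2/2\mathbb Z^2$, so $|\Gamma|\le4$ and $\int_\Gamma(\det\nabla^2F)_+\le4\mu$.

Let $U$ be an open subset of a small set $\Gamma$, and let $w$ be $\pm F$ plus an affine function. Then
$$
w\ge0\text{ on }\partial U\quad\Longrightarrow\quad w\ge-\epsilon_0\text{ in }U,\qquad\text{where }\epsilon_0:=8\sqrt{\mu/27}. \tag{11}
$$
The argument is the classical one. Suppose $w(x)=-\delta<0$ at $x\in U$, and let $p$ lie in the interior of $\delta(\Gamma-x)^\circ$, where $^\circ$ denotes the polar body. The function $w(y)-p\cdot(y-x)$ exceeds $-\delta$ on $\partial U$. It therefore has a minimum in $U$, at which $\nabla w=p$ and $\nabla^2w$ is positive semidefinite. Since $\det\nabla^2w=\det\nabla^2F$, the area formula gives $\delta^2|(\Gamma-x)^\circ|\le4\mu$.

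Mahler's inequality [13] states that $|\Gamma|\,|(\Gamma-x)^\circ|\ge27/4$ for a planar convex body and any interior point $x$. Hence $\delta^2\le64\mu/27$, which is (11).

*Step 3: choice of the direction.* Fix $\epsilon>\epsilon_0$ and put $t:=\max F-\epsilon$. Let $\Omega$ be a component of $\{F>t\}$ in the plane containing a maximum point.

The convex hull of $\Omega$ contains a congruent pair. Otherwise it would be an open convex set of area at most $4$, hence bounded, with small closure. Then (11), with $w=t-F$ and $U=\Omega$, would give $\epsilon\le\epsilon_0$.

Any finite subset of $\Omega$ lies on a polygonal path in $\Omega$, so the convex hull of some such path contains a congruent pair. Stop this path at the first time its hull contains one; such a time exists by compactness. Denote the stopped path by $\gamma$ and its hull by $\Gamma$.

The hulls at earlier times are increasing, and their union is convex and dense in $\Gamma$. That union therefore contains the interior of $\Gamma$, so $\Gamma$ is small. On the other hand, $\Gamma$ contains a segment $[y,y+2v]$ with $v$ primitive. This is our direction, and we write $\omega^\pm=\omega^\pm(v)$.

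*Step 4: a line with reduced oscillation.* We prove that
$$
\omega^-\le\tfrac56\,\omega^++\epsilon+\epsilon_0 . \tag{12}
$$
If $\Gamma$ is a segment, it coincides with $\gamma$, and then $\omega^-\le\epsilon$.

Otherwise $\Gamma$ is a convex polygon whose vertices lie on $\gamma$. Since $\gamma$ is connected, every line that meets $\Gamma$ also meets $\gamma$. Applying this to lines of direction $v$ gives
$$
F\ge t-\omega^+\quad\text{on }\Gamma. \tag{13}
$$
Let $x_0$ be the centroid of $\Gamma$, and let $\Gamma':=(x_0+\Gamma)/2$, which lies in the interior of $\Gamma$. Take $x\in\Gamma'\setminus\gamma$, and let $U$ be the component of $\operatorname{int}\Gamma\setminus\gamma$ containing $x$. Then $\partial U\subset\gamma\cup\partial\Gamma$.

We claim that $\partial U\setminus\gamma$ lies in a single side of $\Gamma$. Suppose it has points on two different sides. Neither is a vertex, and small half-discs about them miss $\gamma$ and so lie in $U$. The two points can thus be joined by a simple polygonal arc through $U$. This arc misses $\gamma$ and separates $\Gamma$ into two parts, each containing a vertex. That contradicts the connectedness of $\gamma$.

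Let $\ell$ be the affine function that equals $1$ on that side and has minimum $0$ on $\Gamma$. If $\partial U\subset\gamma$, any side will do. The function
$$
w:=F-t+\omega^+\ell
$$
is nonnegative on $\gamma$, and by (13) it is nonnegative on the chosen side. So (11) gives $w(x)\ge-\epsilon_0$.

The centroid of a planar convex body lies at least a third of the corresponding width from each supporting line. Hence $\ell(x_0)\le2/3$ and $\ell(x)\le5/6$. It follows that
$$
F\ge t-\tfrac56\,\omega^+-\epsilon_0\quad\text{on }\Gamma',
$$
the bound being trivial at points of $\gamma$. Now $\Gamma'$ contains a segment $[y',y'+v]$, which is a full period of a line of direction $v$. Since $F\le t+\epsilon$, (12) follows.

*Step 5: conclusion.* By (10) and (12), $\omega^+\le6(\epsilon+\epsilon_0+\sqrt\mu)$. If $\mu>0$, then $6(2\epsilon_0+\sqrt\mu)<24.5\sqrt\mu$, and it suffices to take $\epsilon$ close to $\epsilon_0$.

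If $\mu=0$, we obtain directions with arbitrarily small $\omega^+$. Assume that $F$ is not constant, and let $c_\xi\ne0$ be its Fourier coefficient at a frequency $\xi\ne0$. When $\xi\cdot v\ne0$, averaging along $v$ removes this coefficient and changes $F$ by at most $\omega^+(v)$, so $\omega^+(v)\ge|c_\xi|$. Only one primitive direction, up to sign, is orthogonal to $\xi$. It must therefore have $\omega^+=0$.

**Proof of Corollary 3.3.** Take $v=(b,a)$ from Theorem 3.2, with $a\ge0$, and set $\bar f(z):=\int_0^1f(z+2\pi tv)\,\mathrm dt$. This is a conditional density of the form $p(a\theta-b\phi)$. If $a=0$ it is constant, so in all cases it is helical. By (5),
$$
\Delta^2(f)\le(50\pi)^2\int_{\mathbb T^2}D. \tag{14}
$$

For *i)*, Theorem 3.1 reduces the claim to showing that $R(f,g)=0$ exactly when $f$ is helical. A helical $f$ has singular Hessian, so $R=0$. Conversely, if $R=0$, then $f$ vanishes on the open set $\{D>0\}$. Its Hessian then vanishes there too, so that set is empty, and (5) gives $f=\bar f$.

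For *ii)*, $D\le c_1^2$ implies $D^{1/3}\ge c_1^{-4/3}D$. Now apply (14).

For *iii)*, take a nonzero continuous function $P$ supported in $(-1,1)^2$, odd in $\theta$ and affine on each triangle of a finite triangulation. Extend it periodically and set
$$
f_\delta:=(2\pi)^{-1}+\delta\,(P*k_\delta).
$$
By oddness, for small $\delta$ this is a conditional density, and it exceeds $c_0$. Its Hessian is bounded by a constant times the Lipschitz constant of $P$, uniformly in $\delta$. Multiplying $P$ by a small constant makes this bound at most $c_1$.

Outside discs of radius $O(\delta)$ about the vertices, a disc of radius $2\delta$ meets at most one edge. On such a disc, $P$ is an affine function plus a function of one linear coordinate, so the Hessian of $f_\delta$ is singular at its centre. Hence $D$ is bounded and supported on a set of area $O(\delta^2)$, and $R(f_\delta,g)=O(\delta^2)$.

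Every line contains a point where $P=0$, so $P$ is not constant along any direction. It therefore has nonzero Fourier coefficients at two non-parallel frequencies. Each helical density has a zero coefficient at one of these, while both coefficients of $f_\delta$ have exact order $\delta$. Together with $\|f_\delta-(2\pi)^{-1}\|_\infty=O(\delta)$, this shows that $\Delta(f_\delta)$ has exact order $\delta$.

**Proof of Proposition 3.4.** The series in (6) shows that $f$ is harmonic in $(\theta,x)$ for $x>0$. A harmonic function that is constant along a direction is affine, and $f$ is not.

The kernel is radial and, for $x\in[2,3]$ and $n\ge3$, its support stays within the design interval. By the mean value property, its convolution with $f$ equals $f$. We now argue as in part *ii)* of Theorem 3.1. Outside an event of negligible probability, (2) holds, the only bias is the binning error $O(n^{-1/2})$, and the variance is $O(n^{-1}\log^2n)$, uniformly on $\mathbb T\times[2,3]$.

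## References

[1] Di Marzio M, Fensore S, Panzera A, Taylor CC. A note on nonparametric estimation of circular conditional densities. Journal of Statistical Computation and Simulation. 2016; 86:2573–2582.

[2] Fan J, Yao Q, Tong H. Estimation of conditional densities and sensitivity measures in nonlinear dynamical systems. Biometrika. 1996; 83:189–206.

[3] Terrell GR, Scott DW. Variable kernel density estimation. Annals of Statistics. 1992; 20:1236–1265.

[4] Epanechnikov VA. Non-parametric estimation of a multivariate probability density. Theory of Probability and Its Applications. 1969; 14:153–158.

[5] Sacks J, Ylvisaker D. Asymptotically optimum kernels for density estimation at a point. Annals of Statistics. 1981; 9:334–346.

[6] Efromovich S. Conditional density estimation in a regression setting. Annals of Statistics. 2007; 35:2504–2535.

[7] Hartman P, Nirenberg L. On spherical image maps whose Jacobians do not change sign. American Journal of Mathematics. 1959; 81:901–920.

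[8] Viterbo C. Metric and isoperimetric problems in symplectic geometry. Journal of the American Mathematical Society. 2000; 13:411–431.

[9] Maienshein D, Manfredi JJ. A classical analysis counterpart of Viterbo's symplectic geometry proof of ABP in the plane. 2026; arXiv:2605.12712.

[10] Gasser T, Müller HG. Kernel estimation of regression functions. In: Smoothing techniques for curve estimation. Lecture Notes in Mathematics 757. Berlin: Springer; 1979; pp. 23–68.

[11] Wehrly TE, Johnson RA. Bivariate models for dependence of angular observations and a related Markov process. Biometrika. 1980; 67:255–256.

[12] Sacksteder R. On hypersurfaces with no negative sectional curvatures. American Journal of Mathematics. 1960; 82:609–630.

[13] Mahler K. Ein Minimalproblem für konvexe Polygone. Mathematica (Zutphen) B. 1939; 7:118–127.
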